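\documentclass{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KS}{\operatorname{dist_{K}}}
\newcommand{\tod}{\overset{d}{\longrightarrow}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\begin{document}

\title[Asymptotic normality for random simplices: a short proof]{A short proof of asymptotic normality for random simplices with i.i.d.\ coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short, self-contained proof of the central limit theorem of Alonso-Guti\'errez et al.\ for the log-volume of an $n$-dimensional random simplex in $\R^n$, pinned at the origin or not, as $n\to\infty$. The coordinates of the random vertices are independent copies of a centred random variable with variance one and finite sixth moment. Symmetry is not needed. No result on random matrices is used: the main step is a recursion for the diagonal of a random projection, obtained from the Cauchy--Schwarz inequality. The same estimates give the rate $(\ln n)^{-1/2}$ in the Kolmogorov distance, and they recover the companion theorems for random convex bodies.
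\end{abstract}

\maketitle

\section{Introduction and main results}

\subsection{Motivation}

The study of Gaussian fluctuations for random simplices in high dimensions goes back to Ruben \cite{Ruben}, Maehara \cite{Maehara} and Mathai \cite{Mathai}, who treated a fixed number of vertices. Grote, Kabluchko and Th\"ale \cite{GKT} let this number grow in several rotation invariant models. For full-dimensional simplices whose vertices have independent and identically distributed (i.i.d.) symmetric coordinates with subexponential tails, a central limit theorem for the log-volume was proved by Alonso-Guti\'errez, Besau, Grote, Kabluchko, Reitzner, Th\"ale, Vritsiou and Werner \cite[Theorem 1.1]{Source}. The purpose of this note is to give a simpler proof of their theorem.

The argument in \cite{Source} rests on two theorems of Nguyen and Vu: the central limit theorem for the log-determinant \cite{NV}, and a description of the normal vector of a random hyperplane \cite{NVnormal}. Most of the difficulty lies in these two results. The first was stated earlier by Girko \cite{Girko}. Its proof in \cite{NV} uses Talagrand's inequality, a count of small singular values, a bound for the least singular value and a martingale central limit theorem. Bao, Pan and Zhou \cite{BPZ} needed only four moments, with resolvent estimates in place of the first two tools. Recently Liu, Shao, Shi and Xu \cite{LSSX} weakened the moment condition further, and obtained the optimal rate $(\ln n)^{-1/2}$ for determinants under a fourth moment bound.

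We use none of these results. As in Girko's method of perpendiculars, we write the volume as a product of heights. Each height is the length of the projection of a random vector onto an independent subspace. It is known from \cite{NV,BPZ} that the crucial point is to show that the diagonal entries of these projections are small. We observe that, by the Cauchy--Schwarz inequality, the expected sum of their squares contracts at every step of the Gram--Schmidt process (Lemma \ref{lem:diag}). Once this is known, it suffices to multiply conditional characteristic functions. These are bounded, so degenerate simplices cause no trouble, and there is no truncation or perturbation of the coordinates. Moreover, the process may start in any subspace, so one argument covers both pinned and unpinned simplices. Apart from L\'evy's continuity theorem, the only tools quoted are the classical inequalities of Berry--Esseen and Burkholder.

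\subsection{Main results: the case of independent coordinates}

Let $\xi$ be a real random variable with
\begin{equation}\label{eq:ass}
\E\xi=0,\qquad \E\xi^2=1,\qquad \E\xi^6<\infty.
\end{equation}
Every symmetric random variable with variance one and subexponential tails, as considered in \cite{Source}, satisfies \eqref{eq:ass}. Let $X_0,\dotsc,X_n$ be independent random points in $\R^n$ whose coordinates are independent copies of $\xi$, and put
\[
\Sigma_n:=\conv\{X_0,X_1,\dotsc,X_n\},\qquad \Sigma_n^0:=\conv\{0,X_1,\dotsc,X_n\}.
\]
These simplices may have volume zero, and we set $\ln 0=-\infty$. Throughout, $Z$ is a standard Gaussian random variable, and $S_n\tod Z$ means that $\Pro(S_n\le x)\to\Pro(Z\le x)$ for all $x\in\R$.

\begin{thm}[CLT for random simplices]\label{thm:simplex}
Assume \eqref{eq:ass}. Then, as $n\to\infty$,
\begin{align*}
\text{\rm i)}\qquad&\frac{\ln\vol_n(\Sigma_n)+\frac n2\ln n-\frac n2+\frac14\ln n}{\sqrt{\frac12\ln n}}\tod Z,\\
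\text{\rm ii)}\qquad&\frac{\ln\vol_n(\Sigma_n^0)+\frac n2\ln n-\frac n2+\frac34\ln n}{\sqrt{\frac12\ln n}}\tod Z.
\end{align*}
\end{thm}

The two other theorems of \cite{Source} concern the random sets
\[
\Xi_n(K):=\Bigl\{\sum_{i=1}^n y_iX_i:(y_1,\dotsc,y_n)\in K\Bigr\}
\]
of Paouris and Pivovarov \cite{PP}, where $K\subset\R^n$ is a convex body. They include the bound $(\ln n)^{-1/3+o(1)}$ for the Kolmogorov distance
\[
\KS(S,S'):=\sup_{x\in\R}|\Pro(S\le x)-\Pro(S'\le x)|.
\]
Our lemmas yield these theorems too, with better rates.

\begin{thm}\label{thm:body}
Assume \eqref{eq:ass}, let $K_n\subset\R^n$ be convex bodies, and put
\[
S_n:=\frac{\ln\vol_n(\Xi_n(K_n))-\ln\vol_n(K_n)-\frac n2\ln n+\frac n2+\frac14\ln n}{\sqrt{\frac12\ln n}}.
\]
Then $\KS(S_n,Z)\le C(\ln n)^{-1/2}$ for $n\ge2$, where $C$ depends only on the law of $\xi$. The same bound holds for the two random variables in Theorem \ref{thm:simplex}.
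\end{thm}

The bound for $S_n$ is a statement about determinants and also follows from \cite[Theorem 2.4]{LSSX}. Here, as for Theorem \ref{thm:simplex}, our contribution is the proof. A few more lines reduce the sixth moment to a fourth moment in both theorems, see Remark \ref{rmk:four}.

\subsection{Main results: the case of $\ell_p$-balls}

For $0<p<\infty$ and $m_n\ge0$, let $\nu_n(m_n,p)$ be the probability measure on the unit ball of $\ell_p^n$ that is recalled in Section \ref{sec:lp}. This family comes from the work of Barthe, Gu\'edon, Mendelson and Naor \cite{BGMN}. It contains the cone measure ($m_n=0$) and the uniform distribution ($m_n=1$).

\begin{thm}[CLT for random convex bodies in the $\ell_p$-ball]\label{thm:lp}
Fix $0<p<\infty$ and put $a:=(\Gamma(1/p)/\Gamma(3/p))^{p/2}$. Let $m_n\ge0$, let $K_n\subset\R^n$ be convex bodies, and let $\Xi_n(K_n)$ be generated by independent points with law $\nu_n(m_n,p)$. Then
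\[
S_n:=\frac{\ln\vol_n(\Xi_n(K_n))-\ln\vol_n(K_n)-\frac12\ln\,(n-1)!+\frac np\ln(a(m_n+\frac np))}{\sqrt{\frac12\ln n}}
\]
satisfies $\KS(S_n,Z)\le C_p(\ln n)^{-1/2}\ln\ln n$ for $n\ge3$, where $C_p$ depends only on $p$.
\end{thm}

\subsection{Plan of the paper}

Section \ref{sec:main} contains the whole proof of Theorem \ref{thm:simplex}. Theorems \ref{thm:body} and \ref{thm:lp} are proved in Sections \ref{sec:rate} and \ref{sec:lp}. The letter $C$ denotes constants that depend only on the law of $\xi$ and may change from line to line. We write $|\cdot|$ for the Euclidean norm and $e_j$ for the standard basis vectors.

\section{Proof of Theorem \ref{thm:simplex}}\label{sec:main}

\subsection{Reduction to a product of heights}

Both parts of the theorem follow from one statement.

\begin{prop}\label{prop:main}
Assume \eqref{eq:ass}. For each $n$ fix $d\ge n$ and an $n$-dimensional linear subspace $H\subset\R^d$. Let $Y_1,\dotsc,Y_n$ be independent random vectors in $\R^d$ whose coordinates are independent copies of $\xi$. Let $\Delta_n$ be the $n$-volume of the parallelotope spanned by their orthogonal projections onto $H$. Then
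\[
Z_n:=\frac{\ln\Delta_n-\frac12\ln\,(n-1)!}{\sqrt{\frac12\ln n}}\tod Z,\qquad\text{as $n\to\infty$.}
\]
\end{prop}

For part ii) take $H=\R^n$ and $Y_i=X_i$, so that $n!\vol_n(\Sigma_n^0)=\Delta_n$. For part i) recall, as in \cite{Source}, that $n!\vol_n(\Sigma_n)$ is the absolute determinant of the matrix with columns $(X_i,1)$, $0\le i\le n$. Its rows are $(1,\dotsc,1)$ and $n$ vectors $Y_1,\dotsc,Y_n\in\R^{n+1}$ as in the proposition. With $H=(1,\dotsc,1)^\perp$ we get $n!\vol_n(\Sigma_n)=\sqrt{n+1}\,\Delta_n$. Thus
\begin{align*}
\ln\vol_n(\Sigma_n)&=Z_n\sqrt{\tfrac12\ln n}-\tfrac12\ln n!+\tfrac12\ln\tfrac{n+1}{n},\\
\ln\vol_n(\Sigma_n^0)&=Z_n\sqrt{\tfrac12\ln n}-\tfrac12\ln n!-\tfrac12\ln n.
\end{align*}
By Stirling's formula, $\frac12\ln n!=\frac n2\ln n-\frac n2+\frac14\ln n+O(1)$. Hence each random variable in Theorem \ref{thm:simplex} differs from the corresponding $Z_n$ by a deterministic term $O((\ln n)^{-1/2})$, and it suffices to prove the proposition.

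We apply the Gram--Schmidt process in the order $Y_n,\dotsc,Y_1$. Put $H_n:=H$. Given $H_k$, let $P_k$ be the orthogonal projection onto $H_k$, and let
\[
D_k:=|P_kY_k|^2.
\]
If $D_k>0$, put $H_{k-1}:=H_k\cap Y_k^\perp$. If $D_k=0$, put $H_{k-1}:=H_k\cap e_j^\perp$, where $j$ is the first index with $P_ke_j\ne0$. Thus $P_k$ always has rank $k$. It is measurable with respect to $\F_k:=\sigma(Y_{k+1},\dotsc,Y_n)$, which is independent of $Y_k$. The base times height formula gives
\[
\Delta_n^2=D_nD_{n-1}\dotsm D_1.
\]
This remains true if some $D_k$ vanishes, since the first such step exhibits a linear dependence among the projected vectors. Consequently,
\begin{equation}\label{eq:sum}
Z_n=\frac{\Lambda_0+\ln n}{\sqrt{2\ln n}},\qquad\text{where}\quad L_k:=\ln\frac{D_k}{k},\quad \Lambda_k:=\sum_{l=k+1}^nL_l.
\end{equation}

\subsection{Two auxiliary results}

Call a random vector $Y=(y_1,\dotsc,y_d)$ \emph{admissible} if its coordinates are independent copies of $\xi$, or independent copies of $Z$. The Gaussian case is needed only in Section \ref{sec:rate}. Put $\kappa:=\E y_1^4$ and $M:=\max\{3,\E\xi^4\}$, so that $1\le\kappa\le M$. For an orthogonal projection $P$ on $\R^d$ define
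\[
\delta(P):=\sum_{j=1}^dP_{jj}^2.
\]
Since $P_{jj}=|Pe_j|^2\in[0,1]$, we have $\delta(P)\le\tr P$.

We record three standard facts. Let $Y$ be admissible, let $A,B$ be symmetric matrices, and let $u$ be a unit vector in the range of $P$. Then
\begin{gather}
\E\bigl[\langle AY,Y\rangle\langle BY,Y\rangle\bigr]=\tr A\,\tr B+2\tr(AB)+(\kappa-3)\sum_jA_{jj}B_{jj},\label{eq:cov}\\
\E|\langle AY,Y\rangle-\tr A|^3\le C(\tr A^2)^{3/2},\label{eq:third}\\
\KS(|\langle u,Y\rangle|,|Z|)\le C\sqrt{\delta(P)}.\label{eq:BE}
\end{gather}
Identity \eqref{eq:cov} follows by expanding the product. The bound \eqref{eq:third} is Whittle's inequality \cite{Whittle}. To derive it, recall that martingale differences $\zeta_j$ satisfy $\|\sum\zeta_j\|_{L^3}^2\le C\sum\|\zeta_j\|_{L^3}^2$, by the inequalities of Burkholder \cite[Theorem 2.10]{HH} and Minkowski. Apply this to $\zeta_j=A_{jj}(y_j^2-1)+2y_j\sum_{i<j}A_{ij}y_i$, and once more to each inner sum. Finally, the Berry--Esseen inequality \cite[Section XVI.5]{Feller} states that $\KS(\sum\zeta_j,Z)\le6\sum\E|\zeta_j|^3$ for independent centred $\zeta_j$ whose variances sum to one. It gives \eqref{eq:BE}, because $u_j^2=\langle u,Pe_j\rangle^2\le P_{jj}$ and hence $\sum|u_j|^3\le\sum|u_j|P_{jj}\le\sqrt{\delta(P)}$.

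The first lemma is the main step. It takes the place of \cite[Lemmas 3.2, 4.1 and 4.2]{NV} and of \cite[Lemmas 3.3 and 3.5]{BPZ}. A similar use of the Cauchy--Schwarz inequality for a rank-one update appears in Yaskov's work on sample covariance matrices \cite{Yaskov}.

\begin{lemma}\label{lem:diag}
If $P_n,\dotsc,P_1$ are constructed from independent admissible vectors, then
\[
\E\,\delta(P_k)\le\frac{(k+2M)^2}{n}\le\frac{Ck^2}{n},\qquad1\le k\le n.
\]
\end{lemma}

\begin{proof}
Condition on $\F_k$ and write $P,Y,D$ for $P_k,Y_k,D_k$. Since $H_{k-1}\subset H_k$, we have $0\le(P_{k-1})_{jj}\le P_{jj}$ for every $j$. Fix $j$ with $P_{jj}>0$, and put
\[
u:=\frac{Pe_j}{|Pe_j|},\qquad q:=\langle u,Y\rangle^2\le D.
\]
If $D>0$, then $P_{k-1}=P-(PY)(PY)^{\mathsf T}/D$, and so $(P_{k-1})_{jj}=P_{jj}(1-q/D)$. As $(1-x)^2\le\frac{1-x}{1+x}$ on $[0,1]$, we obtain
\begin{equation}\label{eq:step}
(P_{k-1})_{jj}^2\le P_{jj}^2\Bigl(1-\frac{2q}{D+q}\Bigr).
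\end{equation}
With the convention $0/0=0$, this also holds if $D=0$.

We have $\E q=1$, and \eqref{eq:cov} with $A=uu^{\mathsf T}$ and $B=P+uu^{\mathsf T}$ gives
\[
\E[q(D+q)]=k+5+(\kappa-3)\sum_iu_i^2(P_{ii}+u_i^2)\le k+2M,
\]
because the last sum lies in $[0,2]$. By the Cauchy--Schwarz inequality,
\[
\E\frac{q}{D+q}\ge\frac{(\E q)^2}{\E[q(D+q)]}\ge\frac1{k+2M}.
\]
Summing \eqref{eq:step} over $j$ and removing the conditioning, we find
\[
\E\,\delta(P_{k-1})\le\Bigl(1-\frac2{k+2M}\Bigr)\E\,\delta(P_k)\le\Bigl(\frac{k-1+2M}{k+2M}\Bigr)^2\E\,\delta(P_k).
\]
Thus $\E\,\delta(P_k)/(k+2M)^2$ is nondecreasing in $k$. At $k=n$ it is at most $1/n$, since $\delta(P_n)\le n$.
\end{proof}

The second lemma is a Taylor expansion. In \cite{NV,BPZ} the logarithm itself is expanded. We expand a bounded function of the logarithm, which removes the singularity at zero.

\begin{lemma}\label{lem:taylor}
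Let $h:[-\infty,\infty)\to\mathbb C$ satisfy $|h|\le1$. Suppose that $h$ is of class $C^3$ on $\R$, with $|h'|,|h''|,|h'''|\le\eta\le1$. If $Y$ is admissible and $P$ is a fixed orthogonal projection of rank $k\ge1$, then
\[
\Bigl|\E\,h\Bigl(\ln\frac{|PY|^2}{k}\Bigr)-h(0)-\frac{h''(0)-h'(0)}{k}\Bigr|\le C\Bigl(\frac{\eta\,\delta(P)}{k^2}+\frac1{k^{3/2}}\Bigr).
\]
\end{lemma}

\begin{proof}
For $w\ge-1$ define $R(w)$ by
\[
h(\ln(1+w))=h(0)+h'(0)w+\tfrac12\bigl(h''(0)-h'(0)\bigr)w^2+R(w).
\]
For $w\ge-\frac12$, Taylor's theorem gives $|R(w)|\le C\eta|w|^3$. For $-1\le w<-\frac12$ we have $|R(w)|\le4\le32|w|^3$. Now take $w=|PY|^2/k-1$. By \eqref{eq:cov} and \eqref{eq:third},
\[
\E w=0,\qquad\E w^2=\frac2k+(\kappa-3)\frac{\delta(P)}{k^2},\qquad\E|w|^3\le\frac C{k^{3/2}}.
\]
Taking expectations proves the lemma.
\end{proof}

\subsection{Proof of Proposition \ref{prop:main}}

We follow the classical proof of the central limit theorem by characteristic functions. Fix $s\in\R$, put $t:=s/\sqrt{2\ln n}$, and let $n$ be so large that $|t|\le1$. Let $h(x):=e^{\mathrm itx}$ for $x\in\R$ and $h(-\infty):=0$. Then $h(x+y)=h(x)h(y)$ on $[-\infty,\infty)$. Define
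\[
\varphi_k:=e^{-(t^2+\mathrm it)/k},\qquad\varepsilon_{n,k}:=\E\bigl|\E[h(L_k)\mid\F_k]-\varphi_k\bigr|.
\]
Since $\Lambda_{k-1}=\Lambda_k+L_k$ and $\Lambda_k$ is $\F_k$-measurable, $|\E h(\Lambda_{k-1})-\varphi_k\E h(\Lambda_k)|\le\varepsilon_{n,k}$. As $|\varphi_k|\le1$ and $\Lambda_n=0$, iteration gives
\begin{equation}\label{eq:tele}
\Bigl|\E h(\Lambda_0)-\prod_{k=1}^n\varphi_k\Bigr|\le\sum_{k=1}^n\varepsilon_{n,k}.
\end{equation}

We show that this sum tends to zero. Note that $\varphi_k=1-(t^2+\mathrm it)/k+O(k^{-2})$ and $h''(0)-h'(0)=-(t^2+\mathrm it)$. Lemma \ref{lem:taylor}, applied conditionally on $\F_k$ with $\eta=|t|$, and Lemma \ref{lem:diag} therefore give
\begin{equation}\label{eq:large}
\varepsilon_{n,k}\le\frac{C|t|}{n}+\frac{C}{k^{3/2}}.
\end{equation}
Next fix $k$. We have $\E D_k=k$, and $D_k\ge\langle u,Y_k\rangle^2$ for every unit vector $u\in H_k$. Use Markov's inequality for the upper tail of $L_k$. For the lower tail use \eqref{eq:BE}, conditionally on $\F_k$, and Lemma \ref{lem:diag}. For $r>0$ this yields
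\[
\Pro(|L_k|>r)\le e^{-r}+\Pro(Z^2\le ke^{-r})+\frac{Ck}{\sqrt n}.
\]
Moreover, $\varepsilon_{n,k}\le|t|r+2\Pro(|L_k|>r)+|1-\varphi_k|$. Letting first $n\to\infty$ and then $r\to\infty$, we see that $\varepsilon_{n,k}\to0$ for each fixed $k$. Together with \eqref{eq:large}, this gives
\[
\limsup_{n\to\infty}\sum_{k=1}^n\varepsilon_{n,k}\le C\sum_{k>k_0}k^{-3/2}
\]
for every $k_0$. So the sum in \eqref{eq:tele} tends to zero.

Since $\sum_{k\le n}1/k=\ln n+O(1)$, we conclude from \eqref{eq:sum} and \eqref{eq:tele} that
\[
\E\bigl[e^{\mathrm isZ_n};\,\Delta_n>0\bigr]=\exp\Bigl(\mathrm it\ln n-(t^2+\mathrm it)\sum_{k=1}^n\frac1k\Bigr)+o(1)\longrightarrow e^{-s^2/2}.
\]
The case $s=0$ shows that $\Pro(\Delta_n>0)\to1$. L\'evy's continuity theorem, applied to the law of $Z_n$ given $\Delta_n>0$, now yields $Z_n\tod Z$. This proves Proposition \ref{prop:main} and Theorem \ref{thm:simplex}.\hfill$\Box$

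\section{Proof of Theorem \ref{thm:body}}\label{sec:rate}

We keep the notation of Section \ref{sec:main} and show that, for every choice of $H$,
\begin{equation}\label{eq:rate}
\KS(Z_n,Z)\le C(\ln n)^{-1/2},\qquad n\ge2.
\end{equation}
This implies the theorem. Indeed, $\Xi_n(K_n)$ is a linear image of $K_n$, with volume $\Delta_n\vol_n(K_n)$ for $H=\R^n$ and $Y_i=X_i$. By Stirling's formula, each of the three random variables in question is therefore a deterministic shift of some $Z_n$ by $O((\ln n)^{-1/2})$. Such shifts are absorbed by the elementary bound
\begin{equation}\label{eq:affine}
\KS(\sigma Z+\mu,Z)\le C(|\sigma-1|+|\mu|),\qquad\sigma>0,\ \mu\in\R.
\end{equation}

\subsection{The Gaussian case}

For Gaussian vectors the squared heights are independent chi-square variables, a classical fact (see \cite[Section 1]{NV}). Let $\chi_1^2,\chi_2^2,\dotsc$ be independent chi-square variables with $1,2,\dotsc$ degrees of freedom. Let $F_k$ be the distribution function of $T_k:=\sum_{l=1}^k\ln(\chi_l^2/l)$.

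\begin{lemma}\label{lem:gauss}
For $k\ge2$,
\[
\KS\Bigl(\frac{T_k+\ln k}{\sqrt{2\ln k}},Z\Bigr)\le\frac C{\sqrt{\ln k}}\qquad\text{and}\qquad|F_k'|,|F_k''|,|F_k'''|\le\frac C{\sqrt{\ln k}}.
\]
\end{lemma}

\begin{proof}
We have $\E(\chi_l^2)^z=2^z\Gamma(\frac l2+z)/\Gamma(\frac l2)$ for $z>-\frac l2$. Let $\psi=\Gamma'/\Gamma$. By the expansions in \cite[Sections 6.3 and 6.4]{AS}, the mean, variance and fourth central moment of $\ln(\chi_l^2/l)$ are
\begin{gather*}
\psi(\tfrac l2)-\ln\tfrac l2=-\tfrac1l+O(l^{-2}),\qquad\psi'(\tfrac l2)=\tfrac2l+O(l^{-2}),\\
\psi'''(\tfrac l2)+3\psi'(\tfrac l2)^2=O(l^{-2}).
\end{gather*}
The third absolute central moments are thus $O(l^{-3/2})$, hence summable. Both $T_k$ and $T_k-T_1$ have mean $-\ln k+O(1)$ and variance $2\ln k+O(1)$. The Berry--Esseen inequality and \eqref{eq:affine} give the first claim, and the same bound with $T_k-T_1$ in place of $T_k$.

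In particular, $T_k-T_1$ lies in any given interval of length one with probability at most $C/\sqrt{\ln k}$. The density of $T_1$ is $f(x)=(2\pi)^{-1/2}\exp((x-e^x)/2)$, and $|f|,|f'|,|f''|$ are at most $Ce^{-|x|/2}$. Since $F_k^{(j+1)}(x)=\E f^{(j)}(x-(T_k-T_1))$ for $j=0,1,2$, the second claim follows by summing over unit intervals.
\end{proof}

\subsection{Proof of \eqref{eq:rate}}

We may assume that $n$ is large. We use Lindeberg's replacement method and let the Gaussian part do the smoothing, in the spirit of Bolthausen \cite{Bolthausen}. Let $Y_1',\dotsc,Y_n'$ be independent standard Gaussian vectors in $\R^d$, independent of $Y_1,\dotsc,Y_n$. Let $W_k$ be the value of $\ln(\Delta_n^2/n!)$ for the vectors
\[
Y_1',\dotsc,Y_k',Y_{k+1},\dotsc,Y_n.
\]
Then $W_0=\Lambda_0$, and $W_n$ has the law of $T_n$. We bound $\rho_k:=\KS(W_{k-1},W_k)$ in two ways.

For $k\le n^{1/3}$ we use the exchange argument of \cite[Lemma 8.2]{NV}. The volume does not depend on the order of the vectors, so we may process the $k$th vector last. The two volumes then equal $B|\langle u,Y_k\rangle|$ and $B|\langle u,Y_k'\rangle|$. Here $B\ge0$ and the unit vector $u$ depend only on the other $n-1$ vectors, and $u$ spans the last subspace of the reordered process. Condition on these vectors, apply \eqref{eq:BE}, and then apply Lemma \ref{lem:diag} to the projection of rank one. This gives
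\begin{equation}\label{eq:rho1}
\rho_k\le\frac C{\sqrt n}.
\end{equation}

For $k>n^{1/3}$ we keep the original order. Given the vectors in positions $k,\dotsc,n$, the squared heights of $Y_{k-1}',\dotsc,Y_1'$ are independent chi-square variables with $k-1,\dotsc,1$ degrees of freedom. Fix $x\in\R$ and put $h(z):=F_{k-1}(x-\Lambda_k-z)$, where $F_{k-1}(+\infty)=1$. Then
\begin{align*}
\Pro(W_{k-1}\le x\mid\F_k)&=\E\bigl[h\bigl(\ln(|P_kY_k|^2/k)\bigr)\bigm|\F_k\bigr],\\
\Pro(W_k\le x\mid\F_k)&=\E\bigl[h\bigl(\ln(|P_kY_k'|^2/k)\bigr)\bigm|\F_k\bigr].
\end{align*}
Given $\F_k$, the function $h$ is fixed. By Lemma \ref{lem:gauss} it satisfies the assumptions of Lemma \ref{lem:taylor} with $\eta=C/\sqrt{\ln n}\le1$. Apply that lemma to both lines and subtract. The main terms cancel, and Lemma \ref{lem:diag} gives
\begin{equation}\label{eq:rho2}
\rho_k\le\frac C{n\sqrt{\ln n}}+\frac C{k^{3/2}}.
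\end{equation}

Summing \eqref{eq:rho1} and \eqref{eq:rho2} over their ranges, we obtain
\[
\KS(\Lambda_0,T_n)\le Cn^{-1/6}+C(\ln n)^{-1/2}.
\]
Now \eqref{eq:rate} follows from \eqref{eq:sum} and Lemma \ref{lem:gauss}.\hfill$\Box$

\begin{rmk}\label{rmk:four}
Theorems \ref{thm:simplex} and \ref{thm:body} remain true with $\E\xi^4<\infty$ in place of $\E\xi^6<\infty$. The sixth moment was used only to bound $\E|R(w)|$ in Lemma \ref{lem:taylor}. Following \cite{BPZ}, write $w=U+V$, where $U:=k^{-1}\sum_jP_{jj}(y_j^2-1)$. Then $\E U^2\le M\delta(P)/k^2$. Also $\E|V|^3\le Ck^{-3/2}$, because for matrices with zero diagonal the derivation of \eqref{eq:third} uses only third moments. For $w\ge-\frac12$, Taylor's theorem gives $|R(w)|\le C\eta\min\{w^2,|w|^3\}$. Hence, for all $w\ge-1$,
\[
|R(w)|\le C\eta(U^2+|V|^3)+4\cdot\mathbf 1_{\{U<-1/4\}}+4\cdot\mathbf 1_{\{V<-1/4\}}.
\]
Markov's inequality gives $\Pro(V<-\frac14)\le Ck^{-3/2}$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have $\E e^{-\lambda kU}\le e^{\lambda^2Mk/2}$ for $\lambda>0$. The choice $\lambda=1/(4M)$ yields $\Pro(U<-\frac14)\le e^{-k/(32M)}$. Thus Lemma \ref{lem:taylor} holds as stated.
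\end{rmk}

\section{Proof of Theorem \ref{thm:lp}}\label{sec:lp}

\subsection{The probability measures $\nu_n(m_n,p)$}

Let $G_1,\dotsc,G_n$ be random vectors in $\R^n$ whose coordinates have density proportional to $e^{-|x|^p/a}$. By the choice of $a$, this distribution satisfies \eqref{eq:ass}. Let $Q_1,\dotsc,Q_n$ be gamma variables with shape $m_n$ and scale $a$, where $Q_i=0$ if $m_n=0$. All the coordinates and all the $Q_i$ are independent. By definition \cite[Section 3.1]{Source}, $\nu_n(m_n,p)$ is the law of
\[
X_i:=R_i^{-1/p}G_i,\qquad\text{where}\quad R_i:=\|G_i\|_p^p+Q_i.
\]
The $p$th power of the modulus of a coordinate of $G_i$ is a gamma variable with shape $1/p$ and scale $a$. Hence $R_1,\dotsc,R_n$ are independent gamma variables with shape $\beta:=m_n+n/p$ and scale $a$.

\subsection{Proof of Theorem \ref{thm:lp}}

As in \cite{Source}, we take the factors $R_i^{-1/p}$ out of the determinant. If $Z_n$ is formed from $G_1,\dotsc,G_n$ and $H=\R^n$, then
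\[
S_n=Z_n-\frac{A_n}{p\sqrt{\frac12\ln n}},\qquad\text{where}\quad A_n:=\sum_{i=1}^n\ln\frac{R_i}{a\beta}.
\]
We may assume that $n\ge2p$, so that $\beta\ge n/p\ge2$. Then
\[
\E e^{A_n}=1\qquad\text{and}\qquad\E e^{-A_n}=\Bigl(\frac\beta{\beta-1}\Bigr)^n\le e^{2n/\beta}\le e^{2p}.
\]
Therefore $\Pro(|A_n|>r)\le(1+e^{2p})e^{-r}$ for $r>0$. Splitting according to this event, and using that the density of $Z$ is less than one, we get
\[
\KS(S_n,Z)\le\KS(Z_n,Z)+(1+e^{2p})e^{-r}+\frac r{p\sqrt{\frac12\ln n}}.
\]
The choice $r=\ln\ln n$ and \eqref{eq:rate} complete the proof.\hfill$\Box$

\end{document}
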